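\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{Flocking times for the Cucker--Smale model with time lag:\\ hierarchical leadership can be exponentially faster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the flocking time of the Cucker--Smale model with a large constant delay $\tau$ and communication rates evaluated at the delayed time. We take the worst case over data with bounded position diameter and velocity diameter $O(1/\tau)$. Under hierarchical leadership this time is of order $\tau$. Our main result is that letting the leader listen to one follower can raise it to at least $e^{c\tau}$, although flocking remains unconditional. This happens on an explicit network of any size $N\ge5$, in dimension $d\ge2$, for a class of potentials containing the classical ones with $0<\beta\le1/2$. For $\beta<1/2$ the exponential order is exact. For potentials with positive infimum and bounded derivative, we also prove that the flocking time is of order $\tau^3$ on every aperiodic network, including the all-to-all network with $N\ge3$.
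\end{abstract}

\section{Introduction}

Groups of animals or vehicles can reach a common motion by averaging the velocities that their members observe. A standard description of this process is due to Cucker and Smale \cite{CS}. Each of $N\ge2$ agents has a position $x_i\in\R^d$ and a velocity $v_i$, and agent $i$ relaxes towards the velocity of agent $j$ at the rate
\[
a_{ij}(t)=\psi(|x_i(t)-x_j(t)|).
\]
Throughout the paper the potential $\psi\in C^1([0,\infty))$ is positive and non-increasing. The classical choice is
\begin{equation}\label{classical}
\psi(s)=\psi(0)(1+s^2)^{-\beta}.
\end{equation}
Let $X(t)=\max_{i,j}|x_i(t)-x_j(t)|$ and $V(t)=\max_{i,j}|v_i(t)-v_j(t)|$. A solution \emph{flocks} if $X$ is bounded and $V(t)\to0$. With all-to-all interaction, every solution flocks when $\int_0^\infty\psi=\infty$, which for \eqref{classical} means $\beta\le1/2$ (see \cite{CS,HL}).

Shen \cite{Shen} introduced flocks with a hierarchy, and Pignotti and Reche Vallejo \cite{PRV} added a time lag $\tau>0$. We consider their equations on an arbitrary network:
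\begin{equation}\label{model}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\in\LL(i)}a_{ij}(t-\tau)\big(v_j(t-\tau)-v_i(t)\big),\qquad t>0 .
\end{equation}
Here $\LL(i)\subset\{1,\dots,N\}\setminus\{i\}$ is the set of agents to which $i$ listens. An initial datum consists of functions $x_i\in C^1([-\tau,0];\R^d)$, with $v_i=\dot x_i$.

\begin{Definition}
A \emph{step} goes from $i$ to an element of $\LL(i)$. The network is \emph{rooted} if some agent can be reached from all the others. An \emph{ultimate leader} is an agent with $\LL(i)=\varnothing$. The network is \emph{hierarchical} if, after relabelling, $\LL(1)=\varnothing$ and $\varnothing\ne\LL(i)\subset\{1,\dots,i-1\}$ for $i>1$; equivalently, it is rooted and has no cycle. It is \emph{aperiodic} if, for some $k\ge1$, one agent can be reached from every agent, itself included, in exactly $k$ steps.
\end{Definition}

An aperiodic network is rooted and has no ultimate leader. The all-to-all network is aperiodic for $N\ge3$.

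It is proved in \cite{PRV} that hierarchical networks flock for every $\tau$ when $\int_0^\infty\psi=\infty$. The authors suggested on this basis that a hierarchy protects a flock against delay. However, Rodriguez Cartabia \cite{RC} later proved the same conclusion for all-to-all interaction, and Dong, Ha and Kim \cite{DHK} obtained flocking for every delay on rooted networks under stronger conditions on $\psi$; see also \cite{CCP}. So flocking for every delay does not single out hierarchies, and it is natural to compare the times needed to flock. The decay rates in \cite{DHK,RC} are exponentially small in $\tau$. We are not aware of a result showing that an autonomous Cucker--Smale system can actually be so slow.

To measure the flocking time, we use the velocity diameter over one delay interval, as in \cite{DHK,RC}:
\[
D(t)=\max_{i,j}\ \max_{s,s'\in[t-\tau,t]}|v_i(s)-v_j(s')| .
\]

\begin{Definition}
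A datum has \emph{size at most $R$} if $X\le R$ on $[-\tau,0]$ and $\tau D(0)\le R$. For $R>0$ and $0<\eta<1$, the \emph{flocking time} $T_\eta(\tau,R)$ is the supremum, over these data, of $\inf\{t\ge0: D(t)\le\eta D(0)\}$.
\end{Definition}

If time is measured in units of $\tau$, then \eqref{model} has delay $1$ and potential $\tau\psi$, and the data of size at most $R$ form a set independent of $\tau$. Thus $\tau\to\infty$ is also the limit of strong coupling with fixed delay and fixed bounds on the data. We prove the following for large $\tau$.

\begin{itemize}
\item On a hierarchical network, $\tau\le T_\eta\le C(\tau+\log(1/\eta))$. No other rooted network satisfies such an upper bound (Theorem \ref{thH}).
\item Let $d\ge2$, $N\ge5$, and let $\psi$ be given by \eqref{classical} with $0<\beta\le1/2$, or more generally satisfy \eqref{hyp}. There is a hierarchical network for which one additional link gives $T_\eta\ge e^{c\tau}$, provided $R$ exceeds a constant independent of $\tau$. The new network still flocks unconditionally, and $T_\eta\le e^{C\tau}$ if $\beta<1/2$ (Theorem \ref{thE}).
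\item If $\inf\psi>0$ and $\psi'$ is bounded, then $T_\eta$ is of order $\tau$ on every rooted network with an ultimate leader, and of order $\tau^3$ on every aperiodic network (Theorem \ref{thG}).
\end{itemize}

The second statement is the main one. It shows that the advantage suggested in \cite{PRV} can be exponentially large. The slow solutions keep a bounded diameter, so their links do not become weak. Instead, a piecewise constant velocity signal circulates in the network, and the motion it generates keeps its jumps sharp.

Exponentially long square-wave transients are known for scalar equations $\eps\dot x=-x+f(x(t-1))$ and their state-dependent versions \cite{GMP,PGMP}. There the plateau values are selected by the nonlinearity $f$. No velocity is preferred in \eqref{model}, and the mechanism has to come from the positions.

Two limits of the main result should be noted. It concerns the worst case, and the data we construct are special. It also uses the rates in \eqref{model}, where both positions are delayed. We make no such claim for the rates $\psi(|x_i(t)-x_j(t-\tau)|)$ of \cite{DHK,RC}. The upper bound $C\tau^3$ holds for both choices.

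Section \ref{s2} collects a comparison principle and two general bounds. Section \ref{s3} treats hierarchical networks. The exponentially slow solutions are constructed in Section \ref{s4}, and Section \ref{s5} deals with general networks.

\section{Preliminary results}\label{s2}

On each interval of length $\tau$ the velocity equations are linear with known coefficients, so solutions are global and unique. Put $K=N\psi(0)$. Given a solution, write $b_{ij}(t)=a_{ij}(t-\tau)$ and
\[
(\A f)_i(t)=f_i'(t)-\sum_{j\in\LL(i)}b_{ij}(t)\big(f_j(t-\tau)-f_i(t)\big).
\]
Constants and the components of the velocities solve $\A f=0$. The first statement is a form of the positivity property in \cite[Section 2]{PRV}.

\begin{Proposition}\label{comp}
Let $f$ be continuous, and locally Lipschitz for $t\ge t_0$. If $f\ge0$ on $[t_0-\tau,t_0]$ and $\A f\ge0$ a.e.\ on $[t_0,t_1]$, then $f\ge0$ on $[t_0,t_1]$. In particular, the velocities remain in the convex hull of their values on $[t_0-\tau,t_0]$, and $D$ is non-increasing.
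\end{Proposition}

\begin{proof}
On the first delay interval we have $f_i'+(\sum_jb_{ij})f_i\ge0$, whence $f_i\ge0$. Repeat on the following intervals. For the last assertion, apply this to affine functions of the velocities.
\end{proof}

The next estimate is the contraction argument of \cite{DHK,RC}, written for \eqref{model}.

\begin{Proposition}\label{upper}
Suppose that from any two agents one can reach a common agent in at most $l$ steps. Let $\chi=e^{-3K\tau}\min\{\tau,1/\psi(0)\}$. If $X\le\bar X$ on $[t_0,t_0+3l\tau]$, then
\[
D(t_0+3l\tau)\le\big(1-(\chi\psi(\bar X))^l\big)D(t_0).
\]
If $l=1$ and $\int_0^\infty\psi=\infty$, every solution flocks. If $l=1$ and $\psi(s)\ge c(1+s)^{-\alpha}$ with $c>0$ and $\alpha<1$, then $T_\eta(\tau,R)\le e^{C\tau}$ for $\tau\ge1$, with $C$ independent of $\tau$.
\end{Proposition}

\begin{proof}
Fix a unit vector $e$, and let $M^+$ and $M^-$ be the maximum and the minimum of the $v_i\cdot e$ on $[t_0-\tau,t_0]$. The functions $w_i^\pm=\pm(M^\pm-v_i\cdot e)$ are nonnegative, and they satisfy $w_i'\ge\sum_jb_{ij}w_j(t-\tau)-Kw_i$. Hence, for $t_0\le t_1\le t_0+3(l-1)\tau$ and $k\in\{i\}\cup\LL(i)$,
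\[
w_i^\pm(t)\ge\chi\psi(\bar X)\,w_k^\pm(t_1),\qquad t\in[t_1+2\tau,t_1+3\tau].
\]
For $k=i$ this follows from $w_k(s)\ge e^{-K(s-t_1)}w_k(t_1)$. For $k\in\LL(i)$, insert that bound in the source term and integrate it over $[t_1+\tau,t_1+2\tau]$. Iterate $l$ times, using an agent $k$ that can be reached from both $i$ and $j$. For $t,s$ in the last delay interval we obtain
\[
(v_i(t)-v_j(s))\cdot e=M^+-M^--w_i^+(t)-w_j^-(s)\le\big(1-(\chi\psi(\bar X))^l\big)(M^+-M^-),
\]
which proves the first assertion.

Let $l=1$, $D_n=D(3n\tau)$, $X_0=X(0)$ and $X_{n+1}=X_n+3\tau D_n$. Then $X\le X_{n+1}$ on $[0,3(n+1)\tau]$, so $\chi\psi(X_{n+1})D_n\le D_n-D_{n+1}$. Summing, with $X_\infty=\sup_nX_n$, we find
\[
\int_{X_0}^{X_\infty}\psi(s+3\tau D_0)\,ds\le\sum_n\psi(X_{n+1})(X_{n+1}-X_n)\le3\tau D_0/\chi .
\]
Thus $X_\infty<\infty$ and $D_n$ decays geometrically. Under the last hypothesis we get $X_\infty\le e^{C\tau}$ for data of size at most $R$, and then $D_{n+1}\le(1-e^{-C'\tau})D_n$.
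\end{proof}

Without an ultimate leader there is always a slowly damped oscillation. This is a linear effect, familiar from the spectral theory of equations with large delay \cite{LWY}.

\begin{Proposition}\label{lower}
We always have $T_\eta(\tau,R)\ge\tau$. On a rooted network without an ultimate leader, $T_\eta(\tau,R)\ge c\tau^3$ for large $\tau$, with $c>0$ independent of $\tau$.
\end{Proposition}

\begin{proof}
For constant initial velocities, $D(t)=D(0)$ on $[0,\tau]$. This gives the first bound.

For the second, let $P$ be the stochastic matrix that averages uniformly over $\LL(i)$. Since the network is rooted, $1$ is a simple eigenvalue of $P$. Therefore $\R^N$ is spanned by the range of $I-P$ and the constants, and there are real numbers $h_i,\lambda$ with
\[
\psi(0)\sum_{j\in\LL(i)}(h_i-h_j+\lambda)=1\qquad\text{for all }i.
\]
Put $\omega=2\pi/(\tau+\lambda)$ and $f_i(t)=\cos\omega(t-h_i)$. Take the datum $v_i=\delta f_ie$, $x_i(0)=0$, with $e$ a unit vector. Choose $\delta>0$ so small that the size is at most $R$ and $|b_{ij}-\psi(0)|\le1/\tau$ on $[0,\tau^3]$. As $f_j(t-\tau)=f_i(t+h_i-h_j+\lambda)$, Taylor's formula gives $\A f=O(\tau^{-2})$. Also $\A(t+\tau)\ge\tau\psi(0)/2$. By Proposition \ref{comp},
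\[
|v_i\cdot e/\delta-f_i|\le C(t+\tau)/\tau^3\qquad\text{on }[-\tau,\tau^3].
\]
The oscillation of $f_i$ on any interval of length $\tau$ is $2-o(1)$, and $D(0)\le2\delta$. Hence $D(t)>\eta D(0)$ for $t\le c\tau^3$.
\end{proof}

\section{The flocking time under hierarchical leadership}\label{s3}

In a hierarchical network, let the \emph{rank} $k_i$ be the length of the longest path from $i$ to agent $1$, and let $H=\max_ik_i$. The following elementary estimate is our benchmark. Explicit estimates without delay can be found in \cite{Cotil}.

\begin{Theorem}\label{thH}
Consider a hierarchical network, and let $\kappa=\psi((2H+2)R)$. For $\tau>8H/\kappa$,
\begin{equation}\label{linear}
\tau\le T_\eta(\tau,R)\le(H+1)\tau+\frac2\kappa\log\frac{2^{H+1}}\eta .
\end{equation}
Conversely, suppose that a rooted network satisfies $T_\eta(\tau,R)\le C(\tau+\log(1/\eta))$ for some $R,C,\tau_0>0$, all $\tau\ge\tau_0$ and all $\eta\in(0,1)$. Then it is hierarchical.
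\end{Theorem}

\begin{proof}
As long as $X\le(2H+2)R$, all rates are at least $\kappa$. Let $w_i=(v_i-v_1(0))\cdot e$ with $|e|=1$, and
\[
W_k(t)=2^kD(0)e^{-\kappa(t-k\tau)/2}.
\]
We have $w_i\le D(0)\le W_{k_i}$ for $t\le0$, and $w_1=0$ for $t\ge0$. If $i>1$ and $j\in\LL(i)$, then $W_{k_j}(t-\tau)\le W_{k_i}(t)/2$, so
\[
W_{k_i}'(t)\ge\sum_jb_{ij}(t)\big(W_{k_j}(t-\tau)-W_{k_i}(t)\big).
\]
Induction on the rank gives $w_i\le W_{k_i}\le W_H$. Hence $V\le2\min\{D(0),W_H\}$, and
\[
X(t)\le R+2D(0)\Big(H\tau+\frac{4H}\kappa\Big)<(2H+2)R .
\]
The bounds therefore hold for all times, and $D(t)\le2W_H(t-\tau)$. With Proposition \ref{lower}, this proves \eqref{linear}.

For the converse, Proposition \ref{lower} shows that there is an ultimate leader. Suppose there is also a cycle, and fix an integer $n>C$. Let the leader be at rest and give all other agents the constant initial velocity $\delta e$, with all $x_i(0)=0$. For small $\delta$, all rates exceed $\psi(0)/2$ on $[0,n\tau]$. The nonnegative functions $w_i=v_i\cdot e/\delta$ satisfy $w_i'\ge\frac12\psi(0)w_j(t-\tau)-Kw_i$ along the cycle. By induction on the delay intervals, they are at least $(2N)^{-n}$ there up to time $n\tau$. For $\eta=(2N)^{-n-1}$ this gives $T_\eta\ge n\tau$, a contradiction for large $\tau$.
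\end{proof}

\section{Exponentially slow flocking with one feedback link}\label{s4}

For $N\ge5$ consider the network
\begin{equation}\label{net}
\LL(i)=\{1\}\quad(2\le i\le N-1),\qquad\LL(N)=\{2,\dots,N-1\},\qquad\LL(1)=\{N\}.
\end{equation}
Without the last link it is hierarchical with $H=2$, and its flocking time is at most $3\tau+O(1)$. Set $m=N-3$ and assume
\begin{equation}\label{hyp}
\psi'<0\ \text{ on }(0,\infty),\qquad\int_0^\infty\psi=\infty,\qquad\frac{\psi(\infty)}{\psi(0)}<\frac{\sqrt m-1}{m}.
\end{equation}
These conditions hold for \eqref{classical} with $0<\beta\le1/2$. For $N=5$ the last one holds whenever $\psi(\infty)\le\psi(0)/5$.

\begin{Theorem}\label{thE}
Let $d\ge2$, $N\ge5$, and assume \eqref{hyp}. On the network \eqref{net}, every solution of \eqref{model} flocks, for every $\tau>0$. Nevertheless, for each $\eta\in(0,1)$ there are $R_0,c,\tau_0>0$ with the following property. For every $\tau\ge\tau_0$, some solution with datum of size at most $R_0$ satisfies
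\[
X(t)\le R_0\quad\text{and}\quad V(t)>\eta D(0)\qquad\text{for all }0\le t\le e^{c\tau}.
\]
In particular, $T_\eta(\tau,R)\ge e^{c\tau}$ for $R\ge R_0$ and $\tau\ge\tau_0$. If moreover $\psi(s)\ge c'(1+s)^{-\alpha}$ with $c'>0$ and $\alpha<1$, then also $T_\eta(\tau,R)\le e^{C\tau}$.
\end{Theorem}

Flocking and the upper bound follow from Proposition \ref{upper}, which applies with $l=1$. The rest of the section constructs the slow solutions.

We let the agents move on two parallel lines at distance $\rho$. Agents $2$ and $N$ use one line, and all the others use the second line. The $m$ agents $3,\dots,N-1$ receive identical data. This structure is preserved by \eqref{model}. Four distinct agents remain, and from now on we call them $1,2,3,4$, where $4$ stands for $N$.

Let $\eps=1/\tau$ and $(k_1,\dots,k_4)=(0,1,1,2)$. Let $\xi_i(\theta)$ be the coordinate of agent $i$ along the lines at time $\tau(\theta+k_i)$. It is convenient to add a shifted copy of agent $1$:
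\[
\xi_5(\theta)=\xi_1(\theta+3).
\]
With $u_i=\xi_i'$, system \eqref{model} becomes
\begin{equation}\label{ff}
\eps u_i'(\theta)=\sum_{j<i}b_{ij}(\theta)\big(u_j(\theta)-u_i(\theta)\big),\qquad i=2,3,4,5 .
\end{equation}
Here, in terms of the gaps $y_{ij}(\theta)=\xi_j(\theta)-\xi_i(\theta-1)$, the nonzero rates are
\begin{equation}\label{rates}
b_{21}=\frac1{q(y_{21})},\quad b_{31}=\frac1{p(y_{31})},\quad b_{42}=\frac1{p(y_{42})},\quad b_{43}=\frac m{q(y_{43})},\quad b_{54}=\frac1{q(y_{54})},
\end{equation}
where $p(y)=1/\psi(|y|)$ and $q(y)=1/\psi(\sqrt{\rho^2+y^2})$. Given the five gaps, we define the \emph{lags} $h_i$ recursively by
\begin{equation}\label{lags}
h_1=0,\qquad\sum_{j<i}b_{ij}(h_i-h_j)=1\quad(i=2,\dots,5).
\end{equation}
For $i\ge2$ they are positive and locally Lipschitz in the gaps, and they are $C^1$ where no gap vanishes. Heuristically, a jump of $u_1$ at $\theta$ reaches $u_i$ at $\theta+\eps h_i$, and returns to $u_1$ at $\theta+3+\eps h_5$. So the jump is sharpened at each passage if $h_5$ is decreasing in $\theta$ there.

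For $Y\in\R$ and $\zeta=(\zeta_2,\dots,\zeta_5)$, with $\zeta_1=0$, we write $h_i(Y,\zeta)$ for the lags corresponding to $y_{ij}=Y+\zeta_i-\zeta_j$. For $\zeta=0$ we find $h_2=q$, $h_3=p$, $h_4=p+q^2/(q+mp)$, and
\[
G(Y):=h_5(Y,0)=p+q+\frac{q^2}{q+mp}.
\]
The key fact is that $G$ need not increase with $|Y|$. When the gaps grow, agent $4$ shifts its attention from the slow agent $2$ to the fast agent $3$, and this can outweigh the weakening of all the links.

\begin{Lemma}\label{lemG}
There are $\rho>0$ and $0<y_*<y^*$ such that
\[
G(y_*)=G(y^*),\qquad G'(y_*)<0<G'(y^*)<q'(y^*).
\]
\end{Lemma}

\begin{proof}
Let $z=p/q\in(0,1)$. For $Y>0$, differentiation gives
\[
G'\le\Big(1-\frac m{(1+mz)^2}\Big)p'+2q'.
\]
Fix $y_0>0$ with $\psi(\infty)/\psi(y_0)<(\sqrt m-1)/m$. At $Y=y_0$ the first term has a negative limit as $\rho\to\infty$. Moreover, $q'(y_0)=y_0(1/\psi)'(s)/s$ with $s=\sqrt{\rho^2+y_0^2}$. We have $\liminf_{s\to\infty}(1/\psi)'(s)/s=0$, since otherwise $\psi(s)=O(s^{-2})$. Hence we can fix $\rho$ with $G'(y_0)<0$.

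Next, $G(y_0)<\lim_{Y\to\infty}G(Y)$. If $\psi(\infty)=0$, the limit is infinite. Otherwise write $G=q\Lambda(z)$ with $\Lambda(z)=1+z+1/(1+mz)$. By convexity, $\Lambda\le\Lambda(1)$ on $[0,1]$. Since $q<1/\psi(\infty)$, the limit $\Lambda(1)/\psi(\infty)$ exceeds every value of $G$.

So the minimizers of $G$ on $[y_0,\infty)$ form a nonempty compact subset of $(y_0,\infty)$, on which $G'=0<q'$. For $G_0$ slightly above the minimum, the set $\{Y\ge y_0:G(Y)\le G_0\}$ is compact, does not contain $y_0$, and has $G'<q'$ at all its points. By Sard's theorem we may take $G_0$ to be a regular value. Let $y_*$ and $y^*$ be the smallest and the largest point of this set.
\end{proof}

We now describe the circulating signal. For $B>0$, small $\delta\ge0$ and $A=B+\delta$, put
\[
(U_0,U_1,U_2,U_3)=(A,B,-A,-B),\qquad J_n=U_n-U_{n-1}.
\]
The signal takes the value $U_n$ on an interval of length $\ell_n$. Indices of $U,J,\ell$ and of $Y_n$ below are read modulo $4$. To $Z=(\zeta_2,\zeta_3,\zeta_4,\ell_0,\ell_1,\ell_2)\in\R^6$ we associate
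\[
\ell_3=3-\ell_0-\ell_1-\ell_2,\qquad\zeta_5=-\sum_{n=0}^3U_n\ell_n,\qquad Y_n=U_{n-1}\ell_{n-1}+U_{n-2}(1-\ell_{n-1}).
\]
Let $F(Z)$ be the vector field of the system
\begin{equation}\label{red}
\dot\zeta_i=\sum_{n=0}^3J_nh_i(Y_n,\zeta),\qquad\dot\ell_n=h_5(Y_{n+1},\zeta)-h_5(Y_n,\zeta),
\end{equation}
where $i=2,3,4$ and $n=0,1,2$. The second formula then holds for $n=3$ too, and summation by parts gives the first for $i=5$.

\begin{Lemma}\label{lemZ}
For every small $\delta>0$ there is $B=y^*+O(\delta)$ such that $F$ has a zero $Z_*$ at which
\[
\zeta=0,\quad\ell_n\in(\tfrac12,1),\quad\ell_n+\ell_{n+1}=\tfrac32,\quad(Y_0,Y_1,Y_2,Y_3)=(-y^*,y_*,y^*,-y_*).
\]
The matrix $DF(Z_*)$ has one positive eigenvalue and five eigenvalues with negative real part. Moreover, at $Z_*$,
\begin{equation}\label{sign}
G'(Y_n)(u-U_{n-2})<0\qquad\text{for all $u$ between $U_{n-1}$ and $U_n$, endpoints included.}
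\end{equation}
\end{Lemma}

\begin{proof}
Take $\zeta_2=\zeta_3=\zeta_4=0$, $\ell_0=\ell_2=\ell$ and $\ell_1=\frac32-\ell$. Then $\zeta_5=0$ and $Y_{n+2}=-Y_n$. The conditions on $Y_1$ and $Y_2$ read
\[
B(2\ell-1)+\delta\ell=y_*,\qquad B+\delta(\ell-\tfrac12)=y^*.
\]
For $\delta=0$ they have the nondegenerate solution $B=y^*$, $\ell=(y_*+y^*)/(2y^*)\in(\frac12,1)$, which persists for small $\delta$. The resulting point is a zero of $F$, because $h_i(\cdot,0)$ is even, $J_{n+2}=-J_n$ and $G(y_*)=G(y^*)$.

By continuity it suffices to find the eigenvalues for $\delta=0$. We use the affine coordinates $(\zeta_2,\dots,\zeta_5,\ell_0,\ell_2)$. For $\delta=0$ we have $J_1=J_3=0$, $Y_0=-B$, $Y_2=B$, $Y_1=B(2\ell_0-1)$ and $Y_3=-B(2\ell_2-1)$. Since $h_i(-Y,\zeta)=h_i(Y,-\zeta)$,
\[
\dot\zeta_i=2B\big(h_i(B,-\zeta)-h_i(B,\zeta)\big).
\]
As $h_i$ depends only on the $\zeta_j$ with $j\le i$, the Jacobian is triangular. Its diagonal is
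\[
-4Bq'(y^*),\quad-4Bp'(y^*),\quad-4B\,\partial_{\zeta_4}h_4(y^*,0),\quad-4Bq'(y^*),\quad2BG'(y_*),\quad2BG'(y_*).
\]
All entries but the third are negative. Adding the derivatives of $h_5$ with respect to the five gaps, we get at $(y^*,0)$
\[
G'=\frac{b_{42}\,q'+b_{43}\,p'}{b_{42}+b_{43}}+\partial_{\zeta_4}h_4+q'.
\]
Since $G'(y^*)<q'(y^*)$, it follows that $\partial_{\zeta_4}h_4<0$. So the third entry is positive.

Finally, for $n=0$ we have $G'(-y^*)<0$ and $u-U_{-2}\ge A-B>0$. For $n=1$ we have $G'(y_*)<0$ and $u-U_{-1}\ge2B$. For $n=2,3$ both factors change sign. This proves \eqref{sign}.
\end{proof}

Note that \eqref{sign} fails for the pure square wave $\delta=0$. This is the reason for the two small extra jumps. We now fix $\delta>0$ as in Lemma \ref{lemZ} and so small that $B>\eta A$.

To each $Z^0$ near $Z_*$ we associate a solution of \eqref{ff}. Using the components of $Z^0$, set
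\[
\theta_0=\tfrac14,\qquad\theta_{n+1}=\theta_n+\ell_n\quad(n=0,1,2),\qquad\theta_n=\theta_{n+4}-3\quad(n<0).
\]
On $[-1,3]$, let $u_1$ be the continuous $3$-periodic function that equals $U_n$ on $[\theta_n+\eps,\theta_{n+1}-\eps]$ for $n\le2$ and is affine in between. Put $\xi_1(\theta)=\int_0^\theta u_1$, and $\xi_i=\xi_1-\zeta_i$ on $[-1,0]$ for $i=2,3,4$. The method of steps solves \eqref{ff} for all $\theta\ge0$, with $u_1(\theta+3)=u_5(\theta)$, and gives $|u_i|\le A$.

Quantities measured along this solution carry a tilde. Thus $\tilde h_i(\theta)$ are the lags for the actual gaps, and
\[
\tilde\zeta_i(\theta)=\xi_1(\theta)-\xi_i(\theta),\qquad\tilde Y(\theta)=\int_{\theta-1}^\theta u_1 .
\]
All $\tilde\zeta_i$ are constant on $[-1,0]$, and
\begin{equation}\label{gaps}
y_{ij}(\theta)=\tilde Y(\theta)+\tilde\zeta_i(\theta-1)-\tilde\zeta_j(\theta),\qquad\tilde\zeta_5(\theta)=-\int_\theta^{\theta+3}u_1 .
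\end{equation}
For $n\ge0$ we \emph{define}
\begin{equation}\label{fronts}
\theta_{n+4}=\theta_n+3+\eps\tilde h_5(\theta_n),\qquad s_n=\theta_n-\tfrac14 .
\end{equation}
Let $Z^l\in\R^6$ have the components $\tilde\zeta_i(s_{4l})$, $i=2,3,4$, and $\theta_{4l+n+1}-\theta_{4l+n}$, $n=0,1,2$. This agrees with $Z^0$ for $l=0$, and each $Z^l$ is a continuous function of $Z^0$. Where the $\theta_n$ are increasing, let $U(\theta)$ be the step function equal to $U_n$ on $[\theta_n,\theta_{n+1})$.

\begin{Lemma}\label{track}
There are $\lambda_0,C_0>0$ such that for every small $r>0$ there are $c,\eps_0>0$ with the following property. Suppose that $\eps<\eps_0$, that $l\le e^{c/\eps}$, and that $Z^0,\dots,Z^l$ lie within $\lambda_0$ of $Z_*$. Then
\begin{equation}\label{euler}
|Z^{l+1}-Z^l-\eps F(Z^l)|\le C_0\eps r .
\end{equation}
Moreover, on $[0,s_{4l+4}]$ we have $|\tilde\zeta_i|\le C_0$ and, for all $i$,
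\begin{equation}\label{shape}
\begin{cases}
|u_i(\theta)-U(\theta)|\le r&\text{if $|\theta-\theta_n|\ge2r$ for all $n$},\\
u_i(\theta)\text{ is within $r$ of the segment from $U_{n-1}$ to $U_n$}&\text{if }|\theta-\theta_n|\le2r .
\end{cases}
\end{equation}
\end{Lemma}

\begin{proof}
We choose, in this order, small numbers $\lambda_0,r,\gamma,\nu,\eps_0$, each sufficiently small in terms of the preceding ones. The constants in $O(\cdot)$ do not depend on them or on $l$.

\emph{Step 1: bounds on the coefficients.}
For $l'\le l$, the numbers $\tilde\zeta_i(s_{4l'})$ are bounded, by hypothesis for $i\le4$ and by \eqref{gaps} for $i=5$. As $|u_i|\le A$, the $\tilde\zeta_i$ and the gaps are bounded on $[s_{4l'},s_{4l'}+4]$. By \eqref{fronts}, these intervals cover $[0,s_{4l+4}]$. On this set the five rates are therefore bounded, bounded away from zero and Lipschitz, all uniformly. Also $\theta_{n+4}=\theta_n+3+O(\eps)$ for $n\le4l+3$, so
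\begin{equation}\label{spacing}
\theta_{n+1}-\theta_n=\ell_n(Z^l)+O(\eps),\qquad4l-4\le n\le4l+3 .
\end{equation}
These spacings, and likewise the earlier ones, lie in a fixed compact subset of $(\frac12,1)$.

Let $M(\theta)$ be the inverse of the triangular map
\[
(f_2,\dots,f_5)\longmapsto\Big(\sum_jb_{ij}(\theta)(f_i-f_j)\Big)_{i=2,\dots,5},\qquad f_1=0 .
\]
It is uniformly bounded and Lipschitz. With $\mathbf u=(u_2,\dots,u_5)$ and $\mathbf 1=(1,1,1,1)$, equations \eqref{lags} and \eqref{ff} say that
\begin{equation}\label{M}
\tilde h=M\mathbf 1,\qquad\tilde\zeta'=\eps M\mathbf u' .
\end{equation}
Integrating by parts, we see that $\tilde\zeta$ varies by $O(\eps)$ on $[s_{4l}-1,s_{4l+4}]$. By \eqref{gaps},
\begin{equation}\label{frozen}
\tilde h_i(\theta)=h_i\big(\tilde Y(\theta),\tilde\zeta(s_{4l})\big)+O(\eps),\qquad\theta\in[s_{4l},s_{4l+4}].
\end{equation}

\emph{Step 2: the induction statements.}
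Let $\sigma(s)=1/(1+e^{-s})$. On $I_n=[s_n,s_{n+1}]$ define
\[
\Phi_{n,i}^\pm(\theta)=\sigma\Big(\frac{\nu(\theta-\theta_n\pm r)}\eps-\nu(1\mp\gamma)\tilde h_i(\theta)\Big).
\]
Set $c=\nu r/8$ and $e_n=(n+1)e^{-2c/\eps}$. Then $e_n\le r/2$ for $n\le4l+3$. We call a quantity \emph{negligible} if it is $O(e^{-4c/\eps})$. Such a quantity is smaller than $e_n-e_{n-1}$. We prove the following statements for $0\le n\le4l+3$, with a constant $\kappa_0>0$ independent of $r$:
\begin{gather*}
\Phi_{n,i}^--\frac{e_n}{|J_n|}\le\frac{u_i-U_{n-1}}{J_n}\le\Phi_{n,i}^++\frac{e_n}{|J_n|}\quad\text{on }I_n,\quad i=1,\dots,5;\tag{B$_n$}\\
\tilde h_5(\theta'')-\tilde h_5(\theta')\le-\kappa_0(\theta''-\theta')+O(\eps)\quad\text{for }\theta_n-2r\le\theta'\le\theta''\le\theta_n+2r .\tag{C$_n$}
\end{gather*}
By induction on $l$, we assume both for $0\le n<4l$. Step 3 proves (B$_n$) successively for $n=4l,\dots,4l+3$, and Step 4 proves (C$_n$) for these $n$.

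\emph{Step 3: the jumps stay sharp.}
First let $i=1$, and recall that $\tilde h_1=0$. Let $\theta\in I_n$. If $\theta\le3$, the bounds follow from the definition of $u_1$, with a negligible error. Otherwise $u_1(\theta)=u_5(\bar\theta)$ with $\bar\theta=\theta-3$. By \eqref{fronts}, either $n\ge3$ and $\bar\theta\in[s_{n-3},s_{n-3}+O(\eps)]$, or $n\ge4$ and $\bar\theta\in I_{n-4}$.

In the first case, (B$_{n-3}$) shows that $|u_1(\theta)-U_n|$ is at most $e_{n-3}$ plus a negligible term. Since $1-\Phi^\pm_{n,1}(\theta)$ is negligible, the bounds follow.

In the second case we use (B$_{n-4}$) with $i=5$. By \eqref{fronts},
\begin{equation}\label{return}
\Phi^\pm_{n-4,5}(\bar\theta)=\sigma\Big(\frac{\nu(\theta-\theta_n\pm r)}\eps+\nu\big[\tilde h_5(\theta_{n-4})-(1\mp\gamma)\tilde h_5(\bar\theta)\big]\Big).
\end{equation}
Take the upper sign. If $|\bar\theta-\theta_{n-4}+r|\le r/2$, then (C$_{n-4}$) shows that the square bracket is at most $-\kappa_0r/2+O(\gamma+\eps)<0$. Hence $\Phi^+_{n-4,5}(\bar\theta)\le\Phi^+_{n,1}(\theta)$. For the remaining $\bar\theta$, the arguments of $\sigma$ in these two functions have the same sign and modulus at least $\nu r/(2\eps)-O(1)$, so their difference is negligible. For the lower sign, the bracket is at least $\kappa_0r/2-O(\gamma+\eps)>0$ when $|\bar\theta-\theta_{n-4}-r|\le r/2$, and the same reasoning applies. This proves (B$_n$) for $i=1$.

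Now let $i\ge2$. At $\theta=s_n$ the bounds hold by (B$_{n-1}$), or by the choice of the datum if $n=0$. Indeed, $1-\Phi^\pm_{n-1,i}(s_n)$ and $\Phi^\pm_{n,i}(s_n)$ are negligible. Since $|\sigma''|\le\sigma'$, we have $\sigma(s+t)-\sigma(s)=\sigma'(s)(t+O(t^2))$ for $|t|\le1$, uniformly in $s$. Together with \eqref{lags} and $\tilde h_i'=O(1)$, this gives, a.e.\ on $I_n$,
\[
\eps(\Phi_{n,i}^\pm)'-\sum_jb_{ij}\big(\Phi_{n,j}^\pm-\Phi_{n,i}^\pm\big)=\nu\sigma'\cdot\big(\pm\gamma+O(\nu+\eps)\big),
\]
where $\sigma'$ is evaluated at the argument of $\Phi^\pm_{n,i}$. So the upper bound in (B$_n$) is a supersolution of the linear system \eqref{ff}, and the lower bound is a subsolution. The middle term is a solution. Scalar comparison, applied for $i=2,3,4,5$ in turn, proves (B$_n$).

\emph{Step 4: the lag decreases across each jump.}
The bounds (B$_n$) imply \eqref{shape}, which also holds on $[-1,0]$ by construction. In particular, $u_i-U$ is $O(r)$ in $L^1(s_{4l}-1,s_{4l+4})$. By \eqref{spacing}, for $|\theta-\theta_n|\le2r$ the point $\theta-1$ lies in $(\theta_{n-2}+2r,\theta_{n-1}-2r)$. Using also \eqref{gaps}, we obtain for $4l\le n\le4l+3$
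\begin{equation}\label{values}
\tilde\zeta(s_{4l})=\zeta(Z^l)+O(r),\qquad\tilde Y(\theta)=Y_n(Z^l)+O(r)\quad\text{if }|\theta-\theta_n|\le2r .
\end{equation}
For these $\theta$, the derivative $\tilde Y'(\theta)=u_1(\theta)-u_1(\theta-1)$ is within $2r$ of $u-U_{n-2}$ for some $u$ between $U_{n-1}$ and $U_n$. By \eqref{sign}, \eqref{values} and the continuity of $\partial_Yh_5$,
\[
\frac d{d\theta}\,h_5\big(\tilde Y(\theta),\tilde\zeta(s_{4l})\big)\le-\kappa_0
\]
for a fixed $\kappa_0>0$, if $\lambda_0$ and $r$ are small. Now \eqref{frozen} gives (C$_n$). The constant in its error term comes from Step 1 alone, so it does not grow during the induction.

\emph{Step 5: the slow variables.}
Integrate the second identity in \eqref{M} by parts on $I_n$, and replace $\mathbf u$ by $U\mathbf 1$. This changes the boundary terms and the integral by $O(r)$. Since $U$ has the single jump $J_n$ in $I_n$,
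\[
\tilde\zeta(s_{n+1})-\tilde\zeta(s_n)=\eps\Big([U\tilde h]_{s_n}^{s_{n+1}}-\int_{I_n}U\tilde h'+O(r)\Big)=\eps\big(J_n\tilde h(\theta_n)+O(r)\big).
\]
By \eqref{fronts},
\[
(\theta_{n+5}-\theta_{n+4})-(\theta_{n+1}-\theta_n)=\eps\big(\tilde h_5(\theta_{n+1})-\tilde h_5(\theta_n)\big).
\]
Finally, \eqref{frozen} and \eqref{values} give $\tilde h_i(\theta_n)=h_i(Y_n(Z^l),\zeta(Z^l))+O(r)$ for $4l\le n\le4l+3$. Summing the first identity over these $n$, and using the second for $n=4l,4l+1,4l+2$, we obtain \eqref{euler}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thE}]
It remains to choose $Z^0$ so that $Z^l$ stays near $Z_*$. We do so by shooting along the unstable direction.

Split $Z-Z_*=(z_u,z_s)\in\R\times\R^5$ along the unstable and stable spaces of $DF(Z_*)$. Choose a Euclidean norm on the stable space and $\mu>0$ such that $\langle z_s,DF(Z_*)z_s\rangle\le-\mu|z_s|^2$ and the positive eigenvalue is at least $\mu$. Let $Q$ be the set where $|z_u|\le\lambda$ and $|z_s|\le\lambda$. Take $\lambda$ small, then $r$ small, then $\eps$ small, and let $l_*=\lfloor e^{c/\eps}\rfloor$. Since $F$ is $C^1$ near $Z_*$, Lemma \ref{track} shows that if $l\le l_*$ and $Z^0,\dots,Z^l\in Q$, then
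\[
Z^{l+1}-Z_*=\big(I+\eps DF(Z_*)\big)(Z^l-Z_*)+E^l,
\]
where both components of $E^l$ have norm at most $\eps\mu\lambda/4$. Consequently
\[
|z_s^{l+1}|\le(1-\eps\mu/2)\lambda+\eps\mu\lambda/4<\lambda,\qquad\pm z_u^{l+1}>\lambda\quad\text{if }z_u^l=\pm\lambda .
\]
Start with $z_s^0=0$ and $z_u^0\in[-\lambda,\lambda]$. Suppose that, on some closed interval of values of $z_u^0$, we have $Z^0,\dots,Z^l\in Q$ and $z_u^l$ takes both values $\pm\lambda$. By continuity, some closed subinterval is mapped by $z_u^{l+1}$ onto $[-\lambda,\lambda]$, and it has the same property with $l+1$ in place of $l$. By induction, there is $Z^0$ with $Z^0,\dots,Z^{l_*}\in Q$.

For this solution, \eqref{shape} holds on $[0,3l_*+3]$. The intervals on which $U$ is positive and those on which it is negative alternate, and they have length $\frac32+O(\lambda+\eps)$. Remove a piece of length $2r$ from both ends of each. The shortened positive intervals are longer than $1$, and the gaps between them are shorter than $2$. So one of any three points $\theta,\theta-1,\theta-2$ in $[0,3l_*+3]$ lies in a shortened positive interval, where all $u_i\ge B-r$. Likewise, one of them lies where all $u_i\le-B+r$. At time $t=\tau\theta$, the velocities of agents $1,2,4$ are $u_1(\theta)/\tau$, $u_2(\theta-1)/\tau$ and $u_4(\theta-2)/\tau$. Hence
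\[
\tau V(t)\ge2(B-r)>2\eta A\qquad\text{for }2\tau\le t\le(3l_*+3)\tau,
\]
if $r$ is small. On the same interval $X$ is bounded independently of $\tau$, because the $\tilde\zeta_i$ and the $u_i$ are.

All equations of \eqref{model} hold for $t\ge3\tau$. We take the restriction to $[2\tau,3\tau]$ as initial datum and shift time by $3\tau$. Then $\tau D(0)\le2A$, the size of the datum is bounded independently of $\tau$, and the required estimates hold up to the time $3l_*\tau\ge e^{c\tau}$.
\end{proof}

\begin{Remark}
The lower bound on $T_\eta$ persists if further agents are added to \eqref{net}, as long as the original agents do not listen to them. It suffices to give the new agents the datum of agent $1$. Now take any hierarchical network in which some agent listens to exactly $m+1\ge3$ others, each of which listens only to the ultimate leader. If $d\ge2$ and \eqref{hyp} holds, letting the leader listen to that agent makes the flocking time exponentially large.
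\end{Remark}

\section{Flocking times on general networks}\label{s5}

All cycles of \eqref{net} have length $3$, so the different ranks can carry different velocities at the same time. We show that, for potentials bounded below, exponential slowness requires both periodicity and the absence of an ultimate leader.

\begin{Theorem}\label{thG}
Assume that $\kappa:=\inf\psi>0$ and that $\psi'$ is bounded. Fix a rooted network, $R>0$ and $\eta\in(0,1)$. There are $c,C>0$ such that, for all large $\tau$:
\begin{enumerate}
\item[(i)] if there is an ultimate leader, then $\tau\le T_\eta(\tau,R)\le C\tau$;
\item[(ii)] if the network is aperiodic, then $c\tau^3\le T_\eta(\tau,R)\le C\tau^3$;
\item[(iii)] in all other cases, $c\tau^3\le T_\eta(\tau,R)\le e^{C\tau}$.
\end{enumerate}
\end{Theorem}

Since \eqref{hyp} allows $\inf\psi>0$, Theorem \ref{thE} shows that the exponential order in (iii) is attained. The proof of (ii) rests on a gradient bound modelled on Hamilton's estimate for the heat equation \cite{Ham}.

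\begin{proof}
The lower bounds are in Proposition \ref{lower}. The upper bound in (iii) follows from Proposition \ref{upper} with $l=N$.

For (i), let agent $1$ be the ultimate leader, and let $M$ be the maximum of $|v_i-v_1(0)|$ over all $i$ and over $[t_0-\tau,t_0]$. For $|e|=1$, the functions $w_i=M-(v_i-v_1(0))\cdot e$ are nonnegative, and $w_1=M$ for $t\ge t_0$. If $j\in\LL(i)$, then $w_i'\ge\kappa w_j(t-\tau)-Kw_i$. So a lower bound $w_j\ge a$ for $t\ge t_1$ gives $w_i\ge\kappa e^{-K}a$ for $t\ge t_1+\tau+1$. Therefore $M$ decreases by the factor $1-(\kappa e^{-K})^N$ in time $(N+1)(\tau+1)$. This proves (i).

We turn to (ii). Let $D=D(0)\in(0,R/\tau]$. It suffices to prove that $D(\tau^3)\le(1-\alpha)D$ for a fixed $\alpha>0$. We will not use the bound on the positions, so this estimate can be iterated. We choose a large $\Theta\ge1$, then a small $\alpha\in(0,\frac14)$, and then take $\tau$ large. The constants $C,C_1,C_2$ below do not depend on $\Theta$, $\alpha$ or $\tau$.

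For a unit vector $e$, let $m_e$ be the minimum of the $v_i\cdot e$ on $[-\tau,0]$, and put
\[
w_i=\alpha+(1-\alpha)\frac{v_i\cdot e-m_e}D\in[\alpha,1],\qquad\mu(t)=\frac t{\tau^2},\qquad I(w)=w\sqrt{1-\log w}.
\]
On $(0,1]$ the function $I$ is increasing, $I(w)/w$ is decreasing, $w\le I\le1$, and $II''\le-\frac12$. We claim that
\begin{equation}\label{grad}
\mu(t)|w_i'(t)|<\Theta I(w_i(t))\qquad\text{for all $i$, $e$ and }0\le t\le\tau^3 .
\end{equation}
Since $|w_i'|\le K$, this holds on $[0,2\tau]$. Suppose it first fails at $t_*\in(2\tau,\tau^3]$, for some $i$ and $e$. Then $\mu|\dot v_j|\le2\Theta D$ on $[0,t_*]$ for all $j$.

We first show that the rates vary slowly. Write the velocity equation as
\begin{equation}\label{avg}
v_j(t)=\sum_{j'}P_{jj'}(t)\,v_{j'}(t-\tau)-\frac{\dot v_j(t)}{\sum_{j'}b_{jj'}(t)},
\end{equation}
where $P(t)$ is stochastic. With $k$ as in the definition of aperiodicity, any product of $k$ such matrices has a column whose entries are at least $c_0=(\kappa/K)^k$. Hence, for $t\ge k\tau$,
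\[
V(t)\le(1-c_0)V(t-k\tau)+\frac2\kappa\sum_{l=0}^{k-1}\max_j|\dot v_j(t-l\tau)| .
\]
Multiply by $\mu(t)$, and use $\mu(t)-\mu(t-l\tau)=l/\tau$, $V\le D$ and $|\dot v_j|\le KD$. For $k\tau\le t\le t_*$ this gives $(\mu V)(t)\le(1-c_0)(\mu V)(t-k\tau)+C\Theta D$. Therefore
\begin{equation}\label{muV}
\mu V\le C_1\Theta D\qquad\text{on }[0,t_*].
\end{equation}
The rates have one-sided derivatives, bounded by $\|\psi'\|_\infty V(t-\tau)$. Since $\mu(t_*)\le2\mu(t_*-\tau)$ and $D\le R/\tau$, we get
\begin{equation}\label{slow}
\mu(t_*)\sum_j|b_{ij}'(t_*)|\le C_2\Theta/\tau .
\end{equation}

Choose the sign so that $f_j=\pm\mu w_j'-\Theta I(w_j)$ satisfies $f_i(t_*)=0$. All $f_j$ are nonpositive on $[0,t_*]$. So $(\A f)_i(t_*)\ge0$, with derivatives taken from the left. For $j\in\LL(i)$ let $\Delta_j=w_j(t_*-\tau)-w_i(t_*)$, and let $\Delta=\max_j|\Delta_j|$. Then $0<|w_i'(t_*)|\le K\Delta$. Let $\bar I$ be the largest of the numbers $I(w_i(t_*))$ and $I(w_j(t_*-\tau))$, $j\in\LL(i)$. At $t_*$ we have
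\begin{align*}
(\A(\mu w'))_i&=\mu\sum_jb_{ij}'\Delta_j+\frac{w_i'}{\tau^2}+\frac1\tau\sum_jb_{ij}w_j'(t_*-\tau),\\
(\A I(w))_i&=\sum_jb_{ij}\big[I(w_i)+I'(w_i)\Delta_j-I(w_i+\Delta_j)\big]\ge\frac{\kappa\Delta^2}{4\bar I}.
\end{align*}
With \eqref{slow}, it follows that
\begin{equation}\label{touch}
\frac{\Theta\kappa\Delta^2}{4\bar I}\le\frac1\tau\Big(C_2\Theta\Delta+K\Delta+K\max_{j\in\LL(i)}|w_j'(t_*-\tau)|\Big).
\end{equation}
The crude bounds $\bar I\le1$, $\Delta\le1$ and $|w_j'|\le K$ give $\Delta^2\le C/\tau\le\alpha^2$. Hence $w_j(t_*-\tau)\le2w_i(t_*)$, and $\bar I\le2I(w_i(t_*))$. Using the equality in \eqref{grad} at $t_*$, we deduce
\[
|w_j'(t_*-\tau)|\le\frac{2\Theta\bar I}{\mu(t_*)}\le4|w_i'(t_*)|\le4K\Delta,\qquad\Theta\bar I\le2\mu(t_*)|w_i'(t_*)|\le2\tau K\Delta .
\]
Then \eqref{touch} yields $\kappa\Theta^2/(8K)\le C_2\Theta+K+4K^2$, which is false for large $\Theta$. This proves \eqref{grad}, and with it \eqref{muV} on $[0,\tau^3]$.

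On $[\tau^3-\tau,\tau^3]$ we have $\mu\ge\tau/2$. By \eqref{grad}, each function $\sqrt{1-\log w_i}$ varies by at most $\Theta$ on this interval. By \eqref{muV}, $|w_i-w_j|\le2C_1\Theta/\tau\le\alpha$ there. Suppose that $D(\tau^3)>(1-\alpha)D$, and take $e$ in the direction of this diameter. Then some $w_i$ exceeds $\alpha+(1-\alpha)^2>\frac12$ at one time of the interval, and some $w_j$ is below $1-(1-\alpha)^2<2\alpha$ at another. At the second time $w_i\le3\alpha$. Thus
\[
\sqrt{1-\log(3\alpha)}\le\sqrt{1+\log2}+\Theta,
\]
which is false for small $\alpha$. The proof is complete.
\end{proof}

\begin{Remark}
The upper bound in (ii) also holds for the rates $b_{ij}(t)=\psi(|x_i(t)-x_j(t-\tau)|)$ of \cite{DHK,RC}. Their form matters only in \eqref{slow}. By \eqref{avg}, $|v_i(t)-v_j(t-\tau)|\le V(t-\tau)+|\dot v_i(t)|/\kappa$, which gives \eqref{slow} again. For aperiodic networks, data of bounded size and potentials as in Theorem \ref{thG}, this replaces the exponentially small decay rates of those papers by $c\tau^{-3}$.
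\end{Remark}

\begin{Remark}
We do not know whether the upper bound in (ii) holds for the all-to-all network with the potentials \eqref{classical}, $0<\beta\le1/2$. Our argument would need a bound on $X$ that is uniform in $\tau$. We also leave open which periodic networks are exponentially slow, and in particular whether a simple directed ring is.
\end{Remark}

\end{document}
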